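\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathtt{I}}
\newcommand{\Ak}{\mathcal{A}_k}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\newtheorem{prob}{Problem}[section]
\newtheorem{ques}{Question}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]

\begin{document}
\title{Recovery Guarantees for Convolution Nuclear Norm Minimization via Reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Liu and Zhang that \emph{Convolution Nuclear Norm Minimization} (CNNM) recovers a tensor from arbitrarily placed samples. Their theorem requires $4\mu rs<k$, where $s$ is the number of missing entries, $k$ is the kernel size, and $r$ and $\mu\geq1$ are the convolution rank and coherence of the target. We take the shift matrix that belongs to the largest error entry and turn it into a subgradient by at most $r$ reflections. The only background needed is the singular value decomposition. The proof works under the weaker condition $2rs<k$, which involves no coherence and has the best possible constant. With one more term it also covers noisy data, and reduces the error bound of Liu and Zhang from $(1+\sqrt2)(38\sqrt{k}+2)\epsilon$ to $4\epsilon$.
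\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}
\IEEEPARstart{W}{hy} should a convex program be able to forecast? The future of a time series is a solid block of missing entries, so theories built on random sampling do not apply to it. For this reason, Liu and Zhang~\cite{LZ} treated forecasting as an instance of the following problem.

\begin{prob}[Tensor Completion with Arbitrary Sampling~\cite{LZ}]
A tensor $\bL_0\in\R^{m_1\times\cdots\times m_n}$ is observed on a set $\Omega$ of locations, and nothing is assumed about the shape of $\Omega$. How large must $\Omega$ be for $\bL_0$ to be recoverable?
\end{prob}

Their method, Convolution Nuclear Norm Minimization (CNNM), solves
\begin{align}\label{eq:cnnm}
\min_{\bL}\|\Ak(\bL)\|_*,\textrm{ s.t. }\PO(\bL-\bL_0)=0,
\end{align}
where $\PO$ keeps the observed entries and $\Ak(\bL)$ is the $m\times k$ convolution matrix of $\bL$ (see Section~\ref{sec:conv}). Write $\rho_0=\mathrm{card}(\Omega)/m$, and let $r$ and $\mu$ be the rank and coherence of $\Ak(\bL_0)$. The main theorem of Liu and Zhang~\cite[Theorem 3.1]{LZ} says that $\bL_0$ is the unique minimizer of~\eqref{eq:cnnm} whenever
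\begin{align}\label{eq:lz}
\rho_0>1-\frac{0.25k}{\mu rm}.
\end{align}
For data $\bM$ obeying $\|\PO(\bM-\bL_0)\|_F\leq\epsilon$, they consider
\begin{align}\label{eq:noisy}
\min_{\bL}\|\Ak(\bL)\|_*,\textrm{ s.t. }\|\PO(\bL-\bM)\|_F\leq\epsilon.
\end{align}
Their second theorem~\cite[Theorem 3.2]{LZ} says that, if~\eqref{eq:lz} holds with $0.22$ in place of $0.25$, every minimizer $\bL_o$ of~\eqref{eq:noisy} obeys
\begin{align}\label{eq:lznoisy}
\|\bL_o-\bL_0\|_F\leq(1+\sqrt2)(38\sqrt{k}+2)\epsilon.
\end{align}

The proof in~\cite{LZ} first lifts $\Omega$ to a sampling set for the convolution matrix. It then verifies the isomeric condition and relative well-conditionedness of~\cite{LLYW}, and builds a dual certificate by inverting an operator on a tangent space. Four results are imported from~\cite{LLYW} along the way. The guarantees for later variants of CNNM~\cite{Liu,Shu,Li} also depend on coherence, and the 2026 analysis in~\cite{Li} follows the same route, again with a factor $\sqrt{k}$ in the error. This raises a question.

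\begin{ques}[Direct Proof]\label{ques}
Can the success of CNNM be derived directly from the definition of the convolution matrix?
\end{ques}

Two earlier works suggest that it can. When $k=m$, CNNM minimizes the $\ell_1$ norm of the Fourier transform. For vectors with $s$ missing entries, the uncertainty principle of Donoho and Stark~\cite{DS} then gives recovery under $2rs<m$. Closest to the present paper is the work of Xu et al.~\cite[Theorem 1]{Xu} on square Hankel matrices. They prove exact nuclear norm completion when $2rs$ is less than the length of the shortest of the $s$ missing anti-diagonals. Their proof estimates the spectrum of the error matrix and invokes the null space condition of Oymak and Hassibi~\cite{OH,OMFH}, which in turn rests on Mirsky's singular value inequality~\cite{Mirsky}. That argument can be carried over to convolution matrices, so the form of the threshold below should be credited to~\cite{DS,Xu}.

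We answer Question~\ref{ques} with neither the theory of~\cite{LLYW} nor the null space condition. A convolution matrix is a linear combination of shift matrices, each with orthonormal columns. Suppose that the largest error entry has magnitude $\delta$. Its shift matrix, suitably signed, has inner product $k\delta$ with the error matrix. At most $r$ reflections turn this shift matrix into a subgradient of the nuclear norm at the target, and together they lower the inner product by at most $2rs\delta$. Hence the objective rises by at least $(k-2rs)\delta$. Our contributions are the following:
\begin{itemize}
\item[$\diamond$] We prove the main theorem of~\cite{LZ}, for every tensor order, kernel size and sampling set, from one elementary lemma and one chain of inequalities.
\item[$\diamond$] The proof removes $\mu$ from~\eqref{eq:lz} and raises the constant $0.25$ to the optimal value $0.5$.
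\item[$\diamond$] The same chain removes the factor $\sqrt{k}$ from~\eqref{eq:lznoisy}. Liu and Zhang suspected that this factor was an artifact of the proof, and we are not aware of an earlier confirmation.
\end{itemize}

Section~\ref{sec:pre} fixes the notation and states the lemma. Section~\ref{sec:analysis} states and discusses the theorems, Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:con} concludes.

\section{Notations and Preliminaries}\label{sec:pre}
\subsection{Summary of Main Notations}
We write tensors as $\bX$, matrices as $X$ and vectors as $\bx$. Tensor entries are indexed from zero by the group $\mathbb{G}=\mathbb{Z}_{m_1}\times\cdots\times\mathbb{Z}_{m_n}$, which has $m=\prod_qm_q$ elements. For $\Omega\subset\mathbb{G}$, the operator $\PO$ sets the entries outside $\Omega$ to zero, and $\PO^\bot(\bX)=\bX-\PO(\bX)$. The number of missing entries is
\begin{align}
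s=m-\mathrm{card}(\Omega)=(1-\rho_0)m.
\end{align}

The entrywise $\ell_1$ and $\ell_2$ norms are $\|\cdot\|_1$ and $\|\cdot\|_F$. For matrices, $\|\cdot\|$ is the largest singular value, $\|\cdot\|_*$ is the sum of the singular values, and $\langle Y,Z\rangle=\mathrm{tr}(Y^TZ)$. Expanding $Y$ in its singular value decomposition (SVD) gives
\begin{align}\label{eq:dual}
|\langle Y,Z\rangle|\leq\|Y\|_*\|Z\|.
\end{align}

\subsection{Convolution Matrix}\label{sec:conv}
Fix a kernel size $k_1\times\cdots\times k_n$ with $1\leq k_q\leq m_q$. The window $\mathbb{K}=\prod_q\{0,\ldots,k_q-1\}$ consists of $k=\prod_qk_q$ distinct elements of $\mathbb{G}$. The \emph{convolution matrix} $\Ak(\bX)\in\R^{m\times k}$ of~\cite{LZ} has as its columns the circular shifts of $\bX$ by the elements of $\mathbb{K}$:
\begin{align}
[\Ak(\bX)]_{i,j}=[\bX]_{i-j},\quad i\in\mathbb{G},\ j\in\mathbb{K}.
\end{align}
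Thus $\Ak(\bX)=\sum_{a\in\mathbb{G}}[\bX]_aE_a$, where column $j$ of the \emph{shift matrix} $E_a$ is the standard basis vector with index $a+j$. Each $E_a$ has $k$ orthonormal columns, and different shift matrices have disjoint supports. It follows that
\begin{align}
\langle E_a,\Ak(\bX)\rangle&=k[\bX]_a,\label{eq:entry}\\
\|\Ak(\bX)\|&\leq\|\bX\|_1,\label{eq:op}\\
\|\Ak(\bX)\|_F&=\sqrt{k}\,\|\bX\|_F.\label{eq:fro}
\end{align}

\subsection{Convolution Rank and Coherence}
The \emph{convolution rank} of the target is $r=\mathrm{rank}(\Ak(\bL_0))$. For $\bL_0\neq0$, let $U\Sigma V^T$ be the skinny SVD of $\Ak(\bL_0)$. The \emph{convolution coherence} is
\begin{align}
\mu=\max\Big(\frac{m}{r}\max_i\|[U]_{i,:}\|_F^2,\ \frac{k}{r}\max_j\|[V]_{j,:}\|_F^2\Big).
\end{align}
The squared row norms of $U$ sum to $r$, so $\mu\geq1$. We need $\mu$ only to compare our statements with those of~\cite{LZ}.

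\subsection{Subgradients by Reflections}
Any matrix with orthonormal columns becomes a subgradient of the nuclear norm at $X$ after a correction whose rank is at most that of $X$.

\begin{lemm}\label{lem}
Let $X\in\R^{m\times k}$ have rank $r$, and let $E\in\R^{m\times k}$ have orthonormal columns. Then there is a matrix $G$ with $\mathrm{rank}(G)\leq r$ and $\|G\|\leq2$ such that
\begin{align}\label{eq:subgrad}
\|X+D\|_*-\|X\|_*\geq\langle E+G,D\rangle,\quad\forall D\in\R^{m\times k}.
\end{align}
In particular, $\|G\|_*\leq2r$ and $\|G\|_F\leq2\sqrt{r}$.
\end{lemm}

\section{Analysis}\label{sec:analysis}
\subsection{Main Results}
We begin with exact observations.

\begin{theo}[Noiseless]\label{thm:exact}
Let $\bL_0\in\R^{m_1\times\cdots\times m_n}$ have convolution rank $r$, and let $\Omega$ be any sampling set that misses $s$ entries. If $2rs<k$, then $\bL_0$ is the unique minimizer of the CNNM program~\eqref{eq:cnnm}.
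\end{theo}

Condition~\eqref{eq:lz} is the same as $4\mu rs<k$. Since $\mu\geq1$, Theorem~\ref{thm:exact} contains~\cite[Theorem 3.1]{LZ}. In terms of the sampling rate, our condition reads $\rho_0>1-0.5k/(rm)$. When $h$ time slices are to be forecast from $p$ observed ones and $k=\alpha m$, it reads $p>(2r/\alpha-1)h$.

The same condition gives stability.

\begin{theo}[Noisy]\label{thm:noisy}
In the setting of Theorem~\ref{thm:exact}, put $\theta=2rs/k<1$, and let $\|\PO(\bM-\bL_0)\|_F\leq\epsilon$. Then every minimizer $\bL_o$ of~\eqref{eq:noisy} satisfies
\begin{align}\label{eq:bound}
\|\bL_o-\bL_0\|_F\leq\frac{2\sqrt{1+\theta^2}}{1-\theta}\,\epsilon.
\end{align}
\end{theo}

The hypothesis of~\cite[Theorem 3.2]{LZ} gives $\theta<0.44/\mu\leq0.44$. The coefficient in~\eqref{eq:bound} increases with $\theta$ and is below $3.91$ at $\theta=0.44$. So the error is at most $4\epsilon$, which implies~\eqref{eq:lznoisy}. No coefficient below $1$ is possible, since $\bM=0$ and $\epsilon=\|\PO(\bL_0)\|_F$ force $\bL_o=0$. The situation differs from unstructured matrix completion, where dimension factors in such bounds can be unavoidable~\cite{KS}.

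When $k_q=m_q$ for all $q$, the discrete Fourier transform $\mathcal{F}$ diagonalizes $\Ak(\bL)$, whose singular values are then the moduli of the entries of $\mathcal{F}(\bL)$. The two corollaries of~\cite{LZ} therefore follow in a stronger form.

\begin{coro}[Fourier Case]
Theorems~\ref{thm:exact} and~\ref{thm:noisy} hold for the objective $\|\mathcal{F}(\bL)\|_1$, with $k=m$ and with $r$ the number of nonzero entries of $\mathcal{F}(\bL_0)$.
\end{coro}

\subsection{Discussions}
\noindent\textbf{Can the Constant Be Improved?} It cannot, even for forecasting with horizon one. For all positive integers $r$ and $s$, there is such an instance with $k=2rs$ in which the target is not the unique minimizer. The example is a version of the Dirac comb of~\cite{DS}.

\begin{proof}
Take $n=2$, $k_1=m_1=s$ and $k_2=m_2=2r$, and let the last column, with index $2r-1$, be missing. Let $\bL_\pm$ equal $1$ on column $r-1$, equal $\pm1$ on the last column, and vanish elsewhere. Then
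\begin{align}
\Ak(\bL_\pm)=\big(S^{r-1}(\Id\pm S^r)\big)\otimes J,
\end{align}
where $S$ is the $2r\times2r$ cyclic shift, $\Id$ is the identity and $J$ is the $s\times s$ all-ones matrix. Both $(\Id\pm S^r)/2$ are orthogonal projections of rank $r$. Hence each $\Ak(\bL_\pm)$ has exactly $r$ nonzero singular values, all equal to $2s$. The distinct tensors $\bL_+$ and $\bL_-$ thus have the same observations, convolution rank and objective value.
\end{proof}

\noindent\textbf{On the Origin of the Ingredients:} Aligning two orthonormal frames by successive reflections is classical; it is the step behind Householder triangularization~\cite{House} and the Cartan--Dieudonn\'e theorem. Letting the subgradient depend on the error is standard in matrix completion~\cite{CR}. Playing~\eqref{eq:entry} against~\eqref{eq:op} is the comparison of $\ell_\infty$ and $\ell_1$ norms by which Wigderson and Wigderson~\cite{WW} prove uncertainty principles. What we add is the choice of the shift matrix of the largest error entry as the starting point for the reflections. With this choice, one needs neither a certificate that works for all errors at once, as in~\cite{LZ}, nor a comparison of the singular values of two matrices, as in~\cite{Xu,OH}.

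\section{Mathematical Proofs}\label{sec:proof}
\subsection{Proof to Lemma~\ref{lem}}
\begin{proof}
Let $X=\sum_{j=1}^r\sigma_j\bu_j\bv_j^T$ be the SVD. Starting from $W_0=E$, we construct matrices $W_1,\ldots,W_r$ with orthonormal columns such that $W_j\bv_i=\bu_i$ for all $i\leq j$.

Given $W_{j-1}$, put $\bx=W_{j-1}\bv_j$ and $\bz=\bx-\bu_j$. If $\bz=0$, take $W_j=W_{j-1}$. Otherwise take
\begin{align}
W_j=\Big(\Id-\frac{2\bz\bz^T}{\bz^T\bz}\Big)W_{j-1}.
\end{align}
This reflection sends $\bx$ to $\bu_j$, because both are unit vectors. It fixes $\bu_i$ for $i<j$, because $\bu_i=W_{j-1}\bv_i$ is orthogonal to both $\bx$ and $\bu_j$. So $W_j$ is as required.

Each step adds a matrix of rank at most one. Thus $G=W_r-E$ has rank at most $r$, and $\|G\|\leq\|W_r\|+\|E\|=2$. Finally, $\langle W_r,X\rangle=\sum_j\sigma_j\bu_j^TW_r\bv_j=\|X\|_*$, so~\eqref{eq:dual} gives
\[
\|X+D\|_*\geq\langle W_r,X+D\rangle=\|X\|_*+\langle E+G,D\rangle.\qedhere
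\]
\end{proof}

\subsection{Proof to Theorem~\ref{thm:exact}}
\begin{proof}
Let $\bL_0+\bD$ be feasible with $\bD\neq0$, and let $[\bD]_a$ be an entry of largest magnitude $\delta>0$. Since $\bD$ vanishes on $\Omega$, we have $\|\bD\|_1\leq s\delta$. Apply Lemma~\ref{lem} to $X=\Ak(\bL_0)$ and $E=\mathrm{sign}([\bD]_a)E_a$. By~\eqref{eq:dual}, \eqref{eq:entry} and~\eqref{eq:op},
\begin{align*}
&\|\Ak(\bL_0+\bD)\|_*-\|\Ak(\bL_0)\|_*\\
&\quad\geq\langle E,\Ak(\bD)\rangle-\|G\|_*\|\Ak(\bD)\|\\
&\quad\geq k\delta-2rs\delta>0.\qedhere
\end{align*}
\end{proof}

\subsection{Proof to Theorem~\ref{thm:noisy}}
\begin{proof}
Put $\bD=\bL_o-\bL_0$. Both $\bL_o$ and $\bL_0$ are feasible, so $\|\PO(\bD)\|_F\leq2\epsilon$. This settles the case $s=0$. For $s\geq1$, let $[\bD]_a$ have the largest magnitude $\delta$ among the entries outside $\Omega$. Choose $E$ and $G$ as in the previous proof, with $\mathrm{sign}(0)=1$. The optimality of $\bL_o$, Lemma~\ref{lem} and~\eqref{eq:entry} give
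\begin{align*}
0&\geq\langle E+G,\Ak(\bD)\rangle\\
&=k\delta+\langle G,\Ak\PO^\bot(\bD)\rangle+\langle G,\Ak\PO(\bD)\rangle\\
&\geq k\delta-2rs\delta-2\sqrt{r}\cdot2\sqrt{k}\,\epsilon.
\end{align*}
Here the middle term is bounded by~\eqref{eq:dual} and~\eqref{eq:op}, and the last by the Cauchy--Schwarz inequality and~\eqref{eq:fro}. Hence $\delta\leq4\epsilon\sqrt{r/k}/(1-\theta)$, and
\begin{align*}
\|\bD\|_F^2&\leq4\epsilon^2+s\delta^2\\
&\leq4\epsilon^2+\frac{8\theta\epsilon^2}{(1-\theta)^2}=\frac{4(1+\theta^2)}{(1-\theta)^2}\,\epsilon^2.\qedhere
\end{align*}
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}
We derived both recovery theorems of Liu and Zhang from a single subgradient, obtained by reflecting a shift matrix at most $r$ times. CNNM is exact whenever $2rs<k$, and its error under noise is then bounded in terms of $\epsilon$ and the ratio $2rs/k$ alone.

The example that shows the constant to be optimal has $k=m$. We have not determined the best threshold for a prescribed smaller kernel or a prescribed sampling pattern, where more missing entries may be tolerable.

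\end{document}
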